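# Optimal fluctuations in economic models governed by DDEs: a classification of the delays

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider discounted infinite horizon problems governed by a linear delay differential equation (DDE), without concavity in the state. The equation enters through its impulse response $m$, which is assumed nonnegative, of bounded variation and exponentially decaying. We determine which $m$ allow permanent optimal fluctuations.

With one good and a payoff that may couple state and control, every non-exponential $m$ does, at every discount rate: there is an open set of payoffs for which no optimal plan converges.

With several goods and a payoff equal to a revenue minus a strictly convex cost, the stock can fluctuate permanently for some discount rate exactly when $m$ increases somewhere after its initial lag. If such an $m$ starts with a jump, this happens at every discount rate. In that case any Lipschitz flow on a compact set, slowed down and paired with a rotation, embeds in the optimal dynamics of a model with quadratic costs, irreversible investment and Lipschitz revenue. Without the jump we embed smooth flows, for large discount rates and a suitable convex cost.

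**Key words:** delay differential equation, vintage models, non-concave optimal control, optimal cycles, chaos.

## 1 Introduction

Fabbri (2006) collects vintage capital, obsolescence, advertising and demographic models in a single optimal control problem, governed by a linear DDE with delay in the control. His formulation is distinguished by its payoff, which need not be concave and may couple the state with the control. He recalls that dynamic programming had given the long run behavior in a model whose value function is explicit. For a general payoff no formula is available, and that paper does not describe the long run.

We ask what the delay by itself decides about the long run. Write the state as $y=m*u$, where $m(a)$ is the contribution of a unit of investment of age $a$. For which kernels $m$ can it be optimal to fluctuate forever, and how complicated can the fluctuations be? For nonnegative kernels satisfying Hypothesis 3.1, and constant control constraints, we obtain the following answers.

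1. *One good, general payoff.* Fix any discount rate. If $m$ is not an exponential, there is an open set of payoffs, concave in the control, for which no optimal plan converges, whatever the initial history (Theorem 4.1). The classical convergence theorem for one-state models therefore extends to no other kernel.

2. *Several goods, revenue minus cost.* Fix any discount rate. Suppose that $m$ starts with a jump and later increases somewhere, by an arbitrarily small amount. Then every Lipschitz flow on a compact set is realized, in the sense of Definition 5.1, by uniquely optimal plans of a model with quadratic costs and irreversible investment (Theorem 5.2). This is our main result.

3. *Kernels without the initial jump.* Every smooth flow on a compact connected manifold is still realized if $m$ increases somewhere after its lag and the discount rate is large (Theorem 5.3). A kernel that never increases after its lag realizes no flow (Proposition 5.4), so the condition on $m$ is exact.

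**A short account of the literature.** Optimal paths of autonomous one-state problems are monotone (Hartl, 1987; see also Jaakkola and Wagener, 2025). Delays are known to produce oscillations in particular models (Benhabib and Rustichini, 1991; Asea and Zak, 1999). The closest work to Theorem 4.1 is Winkler (2011). For a stock that accumulates with one constant lag, he shows that separable payoffs give monotone paths, while non-separable ones may give oscillations. Steady states of concave vintage problems are studied by Faggian et al. (2019), and the explicitly solvable models are surveyed by Fabbri et al. (2025). We know of no earlier characterization of the kernels.

That arbitrary dynamics can be optimal goes back to Boldrin and Montrucchio (1986), and to Sorger (1990) in continuous time. They use heavy discounting and a payoff that couples state and control. Nishimura and Yano (1995) obtain a chaotic policy at low discounting from a kinked technology. By contrast, separable investment problems are the standard setting for stability at every discount rate (Scheinkman, 1978). Theorem 5.2 shows that the shape of the kernel can make this class universal, with no need for impatience.

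**On the methods.** The frequency argument in Theorem 4.1 is a discounted form of the $\pi$-test of Bittanti et al. (1973). Theorem 5.2 combines exact penalization, a standard device, with a rigidity estimate (Lemma A.3), which is the main new ingredient. The reduction of Theorem 5.3 to the exactness of two 1-forms is in the spirit of Tao (2017). Proposition 5.4 is included for sharpness. Its Lyapunov function resembles the one used in forestry by Cominetti and Piazza (2009), with costs allocated over time as in Rogerson (2008).

**The plan of the work.** Section 2 lists the kernels of some models and Section 3 states the problem. Section 4 treats one good and Section 5 treats separable payoffs. The proofs are in Appendix A.

## 2 Economic models and their kernels

The following state equations belong to the family considered by Fabbri (2006), to which we refer for their origin.

### 2.1 Vintage capital and obsolescence

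If machines are scrapped at age $R$, then $\dot y(t)=u(t)-u(t-R)$ and $m=\mathbf 1_{[0,R)}$. With obsolescence and depreciation, $m(a)=\Omega(e^{-\delta a}-e^{-\delta R})^+$. Both kernels are nonincreasing and neither is exponential.

### 2.2 Advertising with a delayed effect

Let goodwill satisfy $\dot y(t)=-\delta y(t)+b_0u(t)+b_1u(t-R)$, with $\delta,b_0,b_1>0$. Then
$$m(a)=b_0e^{-\delta a}+b_1e^{-\delta(a-R)}\mathbf 1_{[R,\infty)}(a). \tag{1}$$
This kernel increases at age $R$, however small $b_1$ is.

## 3 The Problem

### 3.1 The delay state equation

Consider $\dot y(t)=N(y_t)+B(u_t)$, where $N,B$ are continuous linear functionals on $C([-R,0])$ and $y_t=y(t+\cdot)$. Its impulse response $m$ has Laplace transform $\hat m(z)=B(e^{z\cdot})/(z-N(e^{z\cdot}))$. We use the integrated form of the equation,
$$y(t)=(m*u)(t)=\int_0^\infty m(a)u(t-a)\,da. \tag{2}$$
We extend $m$ by zero to negative ages and write $dm$ for its distributional derivative.

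**Hypothesis 3.1.** *The kernel $m$ is nonnegative, right-continuous, not identically zero, of bounded variation, and tends to zero at infinity. For some $\lambda>0$ we have $\int e^{2\lambda a}|dm|(a)<\infty$.*

This hypothesis is in force throughout. Its variation and decay requirements hold if the uncontrolled DDE is exponentially stable, and also if $N=0$ and $B(1)=0$. It implies $m(a)\le Ce^{-2\lambda a}$. We put $M=\hat m(0)$.

**Definition 3.2.** *The lag of $m$ is $\ell=\inf\operatorname{supp}m$. The kernel is monotone if it is nonincreasing on $[\ell,\infty)$. It starts with a jump if $m(\ell)>0$. It is exponential if $m(a)=m(0)e^{-\delta a}$ for all $a\ge0$ and some $\delta>0$.*

### 3.2 The constraints and the target functional

There are $n$ goods, all accumulated according to (2). Let $U\subset\mathbb R^n$ be compact and convex. A *plan* is a measurable function $u:\mathbb R\to U$, identified up to null sets. Its *stock* is $y=m*u$, and its *history* at $t$ is its restriction to $(-\infty,t)$. Given $\rho>0$ we set
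$$J_t(u)=\int_t^\infty e^{-\rho(s-t)}L(y(s),u(s))\,ds. \tag{3}$$
The payoff $L$ is always continuous, and concave in $u$. No concavity in $y$ is required.

**Definition 3.3.** *A plan is optimal at $t$ if it maximizes $J_t$ among the plans with the same history at $t$. It is optimal if it is optimal at $0$, and hence at all later times. A limit plan of $u$ is a weak\* limit in $L^\infty(\mathbb R)$ of a sequence $u(t_k+\cdot)$ with $t_k\to\infty$.*

**Lemma 3.4.** *Every history has an optimal continuation, and every plan has limit plans. If $u$ is optimal and $u(t_k+\cdot)\to v$ weak\* with $t_k\to\infty$, then $v$ is optimal at every $t\in\mathbb R$, and $J_t(u(t_k+\cdot))\to J_t(v)$.*

*Proof.* See Appendix A. □

### 3.3 The main technical difficulties

- The problem is not concave, so first order conditions do not certify optimality. When $\rho$ is small, a slight deviation that later grows may be profitable and has to be excluded.
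- A separable payoff cannot contain a term such as $-|u-\Phi(y)|^2$, which would impose a chosen feedback.
- The transform $\hat m$ may vanish in the right half-plane. In that case (2) has no stable causal inverse, and the stock alone does not give a stable estimate of the investment.

## 4 One good and a general payoff

**Theorem 4.1.** *Let $n=1$, let $U$ be a nondegenerate compact interval, and let $\rho>0$.*

*(i) If $m$ is exponential and $L$ is strictly concave in $u$, every limit plan of every optimal plan is constant.*

*(ii) If $m$ is not exponential, there are a quadratic polynomial $L_0(y,u)$, strictly concave in $u$, and a number $\eta>0$ with the following property. For every payoff $L$ with $|L-L_0|\le\eta$ on $MU\times U$, no limit plan of any optimal plan is constant. In particular no optimal plan converges as $t\to\infty$.*

*Proof.* See Appendix A. □

Part (i) is essentially classical. Part (ii) applies to all the kernels of Section 2.

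## 5 Separable payoffs

In this section
$$L(y,u)=f(y)-g(u), \tag{4}$$
where $f$ and $g$ are continuous and $g$ is strictly convex.

### 5.1 Definition and realization theorems

Let $\psi_t$ be a continuous flow on a nonempty compact set $Z\subset\mathbb R^d$. For $P,\varepsilon>0$ put
$$\mathcal M=(\mathbb R/P\mathbb Z)\times Z,\qquad \varphi_t(\tau,z)=(\tau+t,\psi_{\varepsilon t}z).$$

**Definition 5.1.** *The problem (2)–(4) realizes $\psi$ if there are $P,\varepsilon>0$ and a continuous map $\mathbf u:\mathcal M\to U$ such that:*

*(a) for every $\xi\in\mathcal M$, the plan $u^\xi(t)=\mathbf u(\varphi_t\xi)$ is the unique optimal continuation of its history at $0$;*

*(b) the map $\mathbf y(\xi)=(m*u^\xi)(0)$ is injective.*

The optimal stocks $\mathbf y(\varphi_t\xi)$ then fill the compact set $\Sigma=\mathbf y(\mathcal M)$, and their motion is topologically conjugate to $\varphi$. If $Z$ is a point, this gives a nonconstant optimal cycle. If $\psi$ has positive topological entropy, so does the optimal motion on $\Sigma$.

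**Theorem 5.2.** *Suppose that $m$ starts with a jump and is not monotone. Let $\rho>0$ be arbitrary, and let $\psi$ be the flow of a Lipschitz vector field on $\mathbb R^d$, restricted to a compact invariant set $Z$. Then there are $n$, a box $U=[0,\bar u]^n$, a compact set $\Sigma\subset\mathbb R^n$ and $K_0>0$ such that the problem with payoff*
$$L(y,u)=f_0(y)-K\operatorname{dist}(y,\Sigma)-\tfrac12|u|^2$$
*realizes $\psi$, for every Lipschitz $f_0$ and every $K\ge K_0(1+\operatorname{Lip}f_0)$. The plans $u^\xi$ do not depend on $f_0$ or $K$.*

*Proof.* See Appendix A. □

These plans therefore survive small Lipschitz perturbations of the revenue. The theorem applies to (1) for every $b_1>0$.

The mechanism is the following. The goods are bought in turn, in short pulses, and cannot be resold. When a good reaches an age at which $m$ rises, its stock has to rise, so a planner who stays on $\Sigma$ cannot fall behind schedule. At an age where $m$ falls, the stock cannot be made to fall faster, so the planner cannot run ahead either.

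**Theorem 5.3.** *Suppose only that $m$ is not monotone. Let $\psi$ be a smooth flow on a compact connected smooth submanifold $Z\subset\mathbb R^d$ without boundary, and let $n=4d+6$. For every sufficiently large $\rho$ there are a box $U$, a revenue $f\in C^{1,1}(\mathbb R^n)$ and a strongly convex cost $g$ such that the problem realizes $\psi$.*

*Proof.* See Appendix A. □

### 5.2 Sharpness of the condition on the kernel

**Proposition 5.4.** *If $m$ is monotone, every limit plan of every optimal plan of (2)–(4) has constant stock.*

*Proof.* See Appendix A. □

**Corollary 5.5.** *The kernel $m$ is monotone if and only if, for all $n,U,f,g$ and $\rho$, the limit plans of optimal plans have constant stock. If $m$ starts with a jump, the equivalence holds for each fixed $\rho>0$.*

*Proof.* Combine Proposition 5.4 with Theorems 5.2 and 5.3, taking $Z$ to be a point. □

**Remark 5.6.** We do not claim that $\Sigma$ attracts nearby histories. The number of goods in Theorem 5.2 depends on $m$, $\rho$ and $d$. Two separable cases are not classified here: a single good, and a small discount rate with $m(\ell)=0$.

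## A Appendix: Proofs

### Proof of Lemma 3.4

The plans form a weak\* compact metrizable set. If $u^k\to v$ weak\*, the stocks converge pointwise and boundedly. In $J_t(u^k)$ we may thus replace the stock by its limit, with an error $o(1)$. The resulting functional of $u^k$ is concave and strongly continuous in $L^2((t,\infty),e^{-\rho s}ds)$. Hence $\limsup J_t(u^k)\le J_t(v)$. This gives the existence statements.

Now let $u^k=u(t_k+\cdot)$, which is optimal at $t$ for large $k$. Let $\tilde v$ have the same history as $v$ at $t$, and let $\tilde u^k$ equal $u^k$ before $t$ and $\tilde v$ after $t$. Then
$$J_t(\tilde v)=\lim J_t(\tilde u^k)\le\liminf J_t(u^k)\le\limsup J_t(u^k)\le J_t(v).$$
So $v$ is optimal at $t$. The choice $\tilde v=v$ gives the last assertion. □

### Proof of Theorem 4.1

**(i)** Here $\dot y=m(0)u-\delta y$, so the value is a function $V$ of $y$ alone. Along an optimal plan, for almost every $t>0$,
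$$\dot y=m(0)u-\delta y,\qquad \frac{d}{dt}V(y(t))=\rho V(y(t))-L(y(t),u(t)).$$
Since $y$ is Lipschitz, the times at which these identities fail, or at which $\dot y=0$, have a null image under $y$.

Suppose that $y$ is not monotone on $[0,\infty)$. Then some level $\bar y$ outside this image is attained at times $t_1,t_2$ with $\dot y(t_1)>0>\dot y(t_2)$. It follows that $V$ is differentiable at $\bar y$. The dynamic programming inequality gives
$$L(\bar y,c)+V'(\bar y)(m(0)c-\delta\bar y)\le\rho V(\bar y)\qquad(c\in U),$$
with equality at $c=u(t_1)$ and at $c=u(t_2)$. These two values differ, which contradicts strict concavity. So $y$ converges to some $y_\infty$, and every limit plan equals $\delta y_\infty/m(0)$.

**(ii)** After an affine change of variables, $U=[-1,1]$. Consider the vectors
$$\mathbf a=\big(M+\hat m(\rho),\,M\hat m(\rho)\big),\qquad \mathbf b(\omega)=\big(2\operatorname{Re}\hat m(\tfrac\rho2+i\omega),\,|\hat m(\tfrac\rho2+i\omega)|^2\big).$$

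*Step 1: they are linearly independent for some real $\omega_0$.* Suppose not. Put $\gamma=1/M+1/\hat m(\rho)$ and $\Xi(z)=1-\gamma\hat m(\rho/2+z)$. Linear dependence says that $2\operatorname{Re}\hat m=\gamma|\hat m|^2$ on the line $\operatorname{Re}z=\rho/2$. Thus $|\Xi|=1$ on the imaginary axis and $\Xi(0)=-1$. Moreover $\Xi$ is holomorphic on the closed right half-plane and tends to $1$ at infinity there.

We use two classical facts (see Garcia et al., 2018). A function holomorphic in the disc, continuous on its closure and unimodular on the circle is a finite Blaschke product. A Blaschke product of degree $k\ge1$ takes each unimodular value at exactly $k$ points of the circle.

Since $m\ge0$, we have $|\hat m(\rho/2+i\omega)|<\hat m(\rho/2)$ for $\omega\ne0$. So $\Xi$ takes the value $-1$ only at $0$, and it has degree one. The conditions $\Xi(\infty)=1$ and $\Xi(0)=-1$ give $\Xi(z)=(z-z_0)/(z+z_0)$ with $z_0>0$. Then $\gamma\hat m(\rho/2+z)=2z_0/(z+z_0)$, so $m$ is exponential, a contradiction.

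*Step 2: no constant plan is optimal.* Choose $\alpha\in\mathbb R^2$ with $\alpha\cdot\mathbf a=0$ and $\alpha\cdot\mathbf b(\omega_0)=2$. Put
$$L_0(y,u)=-\tfrac12u^2+\alpha_1uy+\tfrac12\alpha_2y^2.$$
At the constant plan $c$, the derivative of $J_0$ in a direction $w$ supported in $[0,\infty)$ is
$$(-1+\alpha\cdot\mathbf a)\,c\int_0^\infty e^{-\rho t}w\,dt=-c\int_0^\infty e^{-\rho t}w\,dt.$$
If $c\ne0$, it is positive in the admissible direction $w=-c\mathbf 1_{[0,\infty)}$.

If $c=0$, take $w=e^{\rho t/2}\phi$ with $\phi\in C_c(0,\infty)$. Plancherel's theorem gives
$$J_0(w)=\frac1{4\pi}\int_{\mathbb R}\big(-1+\alpha\cdot\mathbf b(\omega)\big)|\hat\phi(i\omega)|^2\,d\omega.$$
The multiplier is bounded, continuous, even and positive at $\omega_0$. So this quadratic form is positive at some real $\phi\in L^2(\mathbb R)$. By density, translation and scaling, it is positive at some $\phi\in C_c(0,\infty)$ for which $|w|\le1$.

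*Step 3: perturbation.* The maximal gain over the constant plan $c$ is a supremum of continuous functions of $c$. It is therefore lower semicontinuous, and it is positive on $U$. Let $3\eta/\rho>0$ be its minimum. A change of $L_0$ by at most $\eta$ changes every gain by at most $2\eta/\rho$. So no constant plan is optimal for $L$, and Lemma 3.4 concludes the proof. □

### Removal of the lag

Suppose that (4) holds and write $m=m_0(\cdot-\ell)$. Up to a term determined by the history at $t$, the functional $J_t$ equals the one with kernel $m_0$ and revenue $e^{-\rho\ell}f$. The two stocks differ by a time shift. From now on we therefore take $\ell=0$. When $m(0)>0$ we also rescale $y$ so that $m(0)=1$. Then $dm=\delta_0-\nu$, where $\nu$ is a signed measure on $(0,\infty)$.

### Two estimates for irreversible investment

In this part $m(0)=1$. For measures, $\|\cdot\|_{TV}$ is the total variation norm.

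**Notation A.1.** Let $h>0$ be so small that $\sigma_h:=|\nu|((0,5h])\le1/2$. Note that $\sigma_h\to0$ as $h\to0$, and that $m\ge1/2$ on $[0,5h]$. Let $Q$ be the restriction of $\sum_{k\ge0}\nu^{*k}$ to $[0,5h]$. Then
$$Q*dm=\delta_0\ \text{ on }[0,5h],\qquad\|Q-\delta_0\|_{TV}\le2\sigma_h.$$

Fix a smooth $\phi\ge0$, supported in $[-h,h]$, with integral $1$. Put $Y=m*\phi$. This function vanishes before $-h$, and all its derivatives are $O(e^{-2\lambda a})$. Fix also a smooth $\chi:\mathbb R\to[0,1]$, supported in $(-2h,2h)$, equal to $1$ on $[-h,h]$, with $|\chi'|\le2/h$.

Let $P\ge1+10h$ and $\Delta\le h$, with $P/\Delta$ an integer. Let $\Theta$ be any translate of $\Delta\mathbb Z$. For a function $G$ we write $G^P=\sum_{k\in\mathbb Z}G(\cdot+kP)$.

A *variation* is a family $(w_\theta)_{\theta\in\Theta}$ of bounded measurable functions such that
$$w_{\theta+P}=w_\theta,\qquad w_\theta=0\text{ on }(-\infty,0),\qquad w_\theta\ge0\text{ outside }\theta+P\mathbb Z+[-h,h].$$
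We put $\tilde y_\theta=m*w_\theta$ and $\tilde y^*=\max_\theta|\tilde y_\theta|$. On $I_\theta=[\theta-3h,\theta+2h]$ we define
$$W_\theta(t)=\int_{\theta-3h}^tw_\theta(s)\,ds,\qquad O_\theta(t)=\int_{-\infty}^{\theta-3h}m(t-s)w_\theta(s)\,ds,$$
and we set $A_\theta=\int_{I_\theta}|W_\theta|$. Finally, for $T\in(0,\infty]$,
$$\|x\|_T=\int_0^Te^{-\rho t}|x(t)|\,dt,\qquad\langle c_\theta\rangle_T=\Delta\sum_{\theta\in\Theta,\ \theta\le T-2h}e^{-\rho\theta}c_\theta.$$

Unless stated otherwise, the constants $C$ in the next two proofs may depend on $m,\rho,h$ and the fixed cutoff functions. They do not depend on $P,\Delta,\Theta,T$ or the variation.

On $I_\theta$ we have $\tilde y_\theta=dm*(W_\theta\mathbf 1_{I_\theta})+O_\theta$, and hence
$$W_\theta=Q*\big[(\tilde y_\theta-O_\theta)\mathbf 1_{I_\theta}\big]\quad\text{on }I_\theta. \tag{5}$$
The sign condition lets us use this local inverse in place of a global one.

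**Lemma A.2.** *For $P$ large, every variation satisfies*
$$\langle A_\theta\rangle_T\le C\|\tilde y^*\|_T, \tag{6}$$
$$\Big\langle\int_{I_\theta}|O_\theta|\Big\rangle_T\le C\Big\langle\int_{-\infty}^{\theta-2h}e^{-\lambda(\theta-s)}|\tilde y_\theta(s)|\,ds\Big\rangle_T+Ce^{-\lambda P}\|\tilde y^*\|_T. \tag{7}$$

*Proof.* Fix $\theta$ and put
$$\chi_k=\chi(\cdot-\theta+kP),\qquad E_k=m*(\chi_kw_\theta),\qquad\bar w=\Big(1-\sum_{k\in\mathbb Z}\chi_k\Big)w_\theta\ge0.$$
Then
$$\tilde y_\theta=m*\bar w+\sum_{k\ge0}E_k\quad\text{on }(-\infty,\theta+P-2h). \tag{8}$$
Integration by parts gives
$$E_k=dm*(\chi_kW_{\theta-kP})-m*(\chi_k'W_{\theta-kP}). \tag{9}$$
By Hypothesis 3.1 it follows that
$$\int_{\mathbb R}e^{-\lambda(\theta-s)}|E_k(s)|\,ds\le Ce^{-\lambda kP}A_{\theta-kP}. \tag{10}$$

For $t\in I_\theta$ we have
$$O_\theta(t)=\int_{-\infty}^{\theta-3h}m(t-s)\bar w(s)\,ds+\sum_{k\ge1}E_k(t).$$
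Since $m\ge1/2$ on $[0,h]$, for $s<\theta-3h$ we also have
$$m(t-s)\le Ce^{-\lambda(\theta-s)}\le C\int_s^{\theta-2h}e^{-\lambda(\theta-s')}m(s'-s)\,ds'.$$
Integrate this inequality against $\bar w\ge0$. By (8), $m*\bar w\le|\tilde y_\theta|+\sum_{k\ge1}|E_k|$ before $\theta-2h$. Together with (10) this yields
$$\int_{I_\theta}|O_\theta|\le C\int_{-\infty}^{\theta-2h}e^{-\lambda(\theta-s)}|\tilde y_\theta(s)|\,ds+C\sum_{k\ge1}e^{-\lambda kP}A_{\theta-kP}. \tag{11}$$

By (5), $A_\theta\le2\int_{I_\theta}(|\tilde y_\theta|+|O_\theta|)$. Summing over $\theta$ gives
$$\langle A_\theta\rangle_T\le C\|\tilde y^*\|_T+Ce^{-\lambda P}\langle A_\theta\rangle_T.$$
The left side is finite, because $A_\theta$ is bounded and vanishes for $\theta<-2h$. This proves (6) for large $P$. Now (7) follows from (11). □

**Lemma A.3 (Rigidity).** *Suppose that $m$ is not monotone. One can fix $h$ and $C$ so that the following holds for all large $P$ and all small $\Delta$. Let $G$ be one of $Y'$, $-Y'$, $Y$. Let $x$ and $r$ be bounded measurable functions vanishing on $(-\infty,0)$. If a variation satisfies*
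$$|\tilde y_\theta(t)-x(t)G^P(t-\theta)|\le r(t)\qquad(\theta\in\Theta,\ t\le T), \tag{12}$$
*then the negative part of $x$ satisfies*
$$\|x^-\|_T\le\tfrac14\|x\|_T+C\|r\|_T.$$

*Proof. Step 1: choice of a weight.* In the three cases let $\mu$ be, respectively, $dm$, $-dm$ and $m\,da$, restricted to $(0,\infty)$. Its positive part $\mu^+$ is nonzero. For $dm$ this is exactly the assumption that $m$ is not monotone. For $-dm$ it holds because $m(0)=1$ and $m(\infty)=0$.

Choose $0<a_1<a_2$ with $\mu^+((a_1,a_2))>0$ in all three cases. Put $\gamma=e^{-\rho a_1}$ and $\eta=(1-\gamma)/20$. The measures $\mu^\pm$ are regular and mutually singular. So there is a nonnegative $\beta\in C_c^\infty(a_1,a_2)$ with
$$\int\beta\,d\mu^+=1,\qquad\int\beta\,d\mu^-\le\eta. \tag{13}$$
These choices do not depend on $h$. We take $2h<a_1$ and $P>a_2+2h$.

*Step 2: a convolution inequality.* Put $\mathcal R=\|r\|_T+(e^{-\lambda P/4}+\Delta)\|x\|_T$. The support and the decay of $G$ give
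$$|G^P-G|\le Ce^{-\lambda P}\ \text{ on }[-P/2,a_2],\qquad e^{\lambda a/2}|G^P(a)|\le Ce^{-\lambda P/4}\ \text{ for }a\le-2h.$$
By (12), $\tilde y^*\le C|x|+r$ up to time $T$. So (7) and (12) give $\langle\int_{I_\theta}|O_\theta|\rangle_T\le C\mathcal R$. Since $G$ vanishes before $-h$, formula (5) becomes
$$W_\theta(s)=\int x(s-c)\,G(s-c-\theta)\,Q(dc)+W^{\rm err}_\theta(s),\qquad\Big\langle\int_{I_\theta}|W_\theta^{\rm err}|\Big\rangle_T\le C\mathcal R. \tag{14}$$

Let $t\le T$ and $t-\theta\in(a_1,a_2)$, so that $\theta\le T-2h$. Dropping the nonnegative term $m*\bar w$ from (8), we get
$$\tilde y_\theta(t)\ge E_0(t)+\sum_{k\ge1}E_k(t).$$
Multiply by $\Delta\beta(t-\theta)$ and sum over $\theta$. Use (12) on the left, and use (9) and (14) for $E_0$. The terms containing $r$, $G^P-G$ or $W^{\rm err}_\theta$ have $\|\cdot\|_T$ norm at most $C\mathcal R$. By (10) and (6), so do the terms with $k\ge1$.

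The remaining sums over $\theta$ are Riemann sums of mesh $\Delta$. On the left the integrand is $\beta G$. On the right, with $b=t-a-\theta$, the integrands are
$$\beta(a+b)\chi(b)G(b-c)\quad\text{and}\quad\beta(a+b)\chi'(b)G(b-c).$$
These two sums multiply $x(t-a-c)$ and are integrated against $dm(a)Q(dc)$ and $-m(a)\,da\,Q(dc)$ respectively. Each sum differs from the corresponding integral by at most $C\Delta$, uniformly in $t,a,c$. We obtain
$$x(t)\int\beta G\ \ge\ (\kappa*x)(t)-\mathcal E(t)\quad(t\le T),\qquad\|\mathcal E\|_T\le C\mathcal R. \tag{15}$$
Here, with $S_b(dc)=G(b-c)Q(dc)$, the measure $\kappa=\kappa_1-\kappa_2$ on $[0,\infty)$ is given by
$$\kappa_1=\int\chi(b)\,[\beta(\cdot+b)\,dm]*S_b\,db,\qquad\kappa_2=\int\chi'(b)\,[\beta(\cdot+b)\,m]*S_b\,db.$$

*Step 3: $\|\kappa-\beta\mu\|_{TV}\to0$ as $h\to0$.* In this step the constants do not depend on $h$.

First let $G=Y'=\phi-\nu*\phi$. Then $\int_{-\infty}^{2h}|Y'-\phi|\le\sigma_h$, so
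$$\int_{-2h}^{2h}\|S_b-\phi(b)\delta_0\|_{TV}\,db\le4\sigma_h. \tag{16}$$
This gives $\kappa_1\to\beta\,dm$. Next, $S_b$ is supported in $[0,3h]$ and has total mass $(Q*Y')(b)=\phi(b)$. This mass is zero wherever $\chi'(b)\ne0$. The functions $\beta(\cdot+b)m$ have uniformly bounded variation, so for such $b$
$$\big\|[\beta(\cdot+b)m]*S_b\big\|_{L^1}\le Ch\|S_b\|_{TV}.$$
From $|\chi'|\le2/h$ and (16) we get $\|\kappa_2\|_{TV}\le C\sigma_h\to0$. The case $G=-Y'$ differs only by a sign.

Now let $G=Y$ and $\Phi(b)=\int_{-\infty}^b\phi$. Then $\|S_b-\Phi(b)\delta_0\|_{TV}\le4\sigma_h$ for $|b|\le2h$. Hence $\|\kappa_1\|_{TV}\le Ch$. Since $\int|\chi'|\le4$ and $-\int\chi'\Phi=\int\chi\phi=1$, we also have $-\kappa_2\to\beta m\,da$.

*Step 4: conclusion.* In all cases $\int\beta G\to\int\beta\,d\mu$ as $h\to0$. By (13) and Step 3 we can fix $h$ so that
$$\Big|\int\beta G-1\Big|\le2\eta,\qquad\|\kappa-\beta\mu^+\|_{TV}\le2\eta.$$
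For $P$ large and $\Delta$ small, (15) then gives
$$x\ge(\beta\mu^+)*x-\mathcal E',\qquad\|\mathcal E'\|_T\le5\eta\|x\|_T+C\|r\|_T.$$
Thus $x^-\le(\beta\mu^+)*x^-+|\mathcal E'|$. The probability measure $\beta\mu^+$ is carried by $(a_1,a_2)$, so convolution with it has norm at most $\gamma$ for $\|\cdot\|_T$. Therefore
$$(1-\gamma)\|x^-\|_T\le5\eta\|x\|_T+C\|r\|_T,$$
which is the claim. □

### Proof of Theorem 5.2

*Step 1: the plans.* After an affine change of coordinates, $Z\subset[0,1]^d$. Put $\zeta_0=1$, and $\zeta_l(z)=z_l$, $\zeta_{d+l}(z)=1-z_l$ for $1\le l\le d$.

Fix $h$ as in Lemma A.3. Then fix $P$, large enough for both lemmas, such that $\hat Y(i\omega)\ne0$ for $\omega=2\pi/P$. This is possible because $\hat Y(0)=M>0$.

The goods are indexed by $\theta\in\Delta\mathbb Z/P\mathbb Z$ and $0\le l\le2d$, so that $n=(2d+1)P/\Delta$. Set $\bar u=\max\phi$ and
$$\mathbf u_{\theta,l}(\tau,z)=\zeta_l(z)\,\phi^P(\tau-\theta).$$
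On $Z$, the supremum norm and the Lipschitz constant of $\psi_{-\varepsilon a}-\mathrm{id}$ are at most $C\varepsilon ae^{C\varepsilon a}$. Hence, for small $\varepsilon$,
$$\mathbf y_{\theta,l}(\tau,z)=\zeta_l(z)Y^P(\tau-\theta)+\varrho_{\theta,l}(\tau,z),\qquad\varrho_{\theta,0}=0,\quad\operatorname{Lip}\varrho\le C\varepsilon. \tag{17}$$

As $\Delta\to0$, the following limits hold in $C^1$ as functions of $\tau$:
$$\Delta\sum_\theta e^{i\omega\theta}Y^P(\tau-\theta)\to\hat Y(i\omega)e^{i\omega\tau},\qquad\Delta\sum_\theta Y^P(\tau-\theta)\to M.$$
Fix a small $\Delta$. The components with $l=0$ then determine $\tau$ in a Lipschitz way. When $\varepsilon=0$ we also have $z_l=\sum_\theta\mathbf y_{\theta,l}/\sum_\theta\mathbf y_{\theta,0}$. So $\mathbf y$ is bi-Lipschitz for $\varepsilon=0$, and by (17) it is uniformly bi-Lipschitz for small $\varepsilon$. Put $\Sigma=\mathbf y(\mathcal M)$.

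From now on constants may depend on $P$ and $\Delta$. They do not depend on small $\varepsilon$, on $\xi$, or on the competing plan.

*Step 2: a deviation is controlled by its distance from $\Sigma$.* Let $v$ be a plan with the same history at $0$ as $u^\xi$. Put
$$w=v-u^\xi,\qquad\tilde y=m*w,\qquad D(t)=\operatorname{dist}((m*v)(t),\Sigma).$$
Write $\|\cdot\|$ for $\|\cdot\|_T$ with $T=\infty$. We claim that, for small $\varepsilon$,
$$\|\tilde y\|\le C\|D\|. \tag{18}$$

Write $\varphi_t\xi=(\tau_0+t,z(t))$. Each component of $v$ is nonnegative, and each component of $u^\xi$ vanishes between its pulses. So for each $l$ the family $(w_{\theta,l})_\theta$ is a variation, once $\theta$ is relabelled as $\theta-\tau_0$.

Choose measurably a point of $\Sigma$ nearest to $(m*v)(t)$, and write it as
$$\mathbf y\big(\tau_0+t+x(t),\,z(t)+\tilde z(t)\big),\qquad|x(t)|\le P/2.$$
Then $x$ and $\tilde z$ vanish for $t<0$. Since $D\le|\tilde y|$ and $\mathbf y$ is bi-Lipschitz,
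$$|x|+|\tilde z|\le C|\tilde y|,\qquad|\tilde y|\le D+C(|x|+|\tilde z|).$$
By (17), with periodic functions evaluated at $\tau_0+t-\theta$ and with $1\le l\le d$,
$$|\tilde y_{\theta,0}-x\,(Y')^P|\le D+Cx^2, \tag{19}$$
$$|\tilde y_{\theta,l}-\tilde z_lY^P|+|\tilde y_{\theta,d+l}+\tilde z_lY^P|\le2D+C|x|+C\varepsilon|\tilde z|. \tag{20}$$

Let $T\le\infty$ be the first time at which $|\tilde y|$ reaches a small level $\eta_0$. Apply Lemma A.3 to (19), once with the pair $(Y',x)$ and once with $(-Y',-x)$. Adding the two results gives
$$\|x\|_T\le\tfrac12\|x\|_T+C\|D\|_T+C\eta_0\|x\|_T.$$
For small $\eta_0$ it follows that $\|x\|_T\le C\|D\|_T$.

Next apply the lemma to (20), with $(Y,\tilde z_l)$ and with $(Y,-\tilde z_l)$, and sum over $l$. We get
$$\|\tilde z\|_T\le C\|D\|_T+C\varepsilon\|\tilde z\|_T.$$
Fix $\varepsilon$ so small that the last term can be absorbed. Then $\|\tilde y\|_T\le C\|D\|_T$.

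Suppose that $T<\infty$. The function $\tilde y$ is bounded and Lipschitz uniformly in $v$, because its derivative is $dm*w$. Since $\tilde y(0)=0$ and $|\tilde y(T)|=\eta_0$, we have $\|\tilde y\|_T\ge ce^{-\rho T}$ with $c>0$. Hence
$$\int_T^\infty e^{-\rho t}|\tilde y|\,dt\le Ce^{-\rho T}\le C\|\tilde y\|_T.$$
This proves (18).

*Step 3: optimality.* Each component of $u^\xi$ is Lipschitz and is supported in its pulses. Integrate by parts on each interval $I_\theta$ and use (6). This gives
$$\Big|\int_0^\infty e^{-\rho t}u^\xi\cdot w\,dt\Big|\le C\|\tilde y\|.$$
Consequently
$$J_0(v)-J_0(u^\xi)\le(C+\operatorname{Lip}f_0)\|\tilde y\|-K\|D\|-\frac12\int_0^\infty e^{-\rho t}|w|^2\,dt.$$
By (18), for $K_0$ large the right side is negative unless $w=0$. □

### Proof of Theorem 5.3

Put $\pi_\rho(a)=e^{-\rho a}m(a)/\hat m(\rho)$. As $\rho\to\infty$,
$$\int_0^\infty ae^a\pi_\rho(a)\,da\to0,\qquad\frac{\hat m(\rho/2)^2}{\hat m(\rho)}\to0. \tag{21}$$
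Indeed $\ell=0$ gives $\hat m(\rho)\ge c_\delta e^{-\rho\delta}$ for every $\delta>0$. Split the integrals at $2\delta$. The first limit is then immediate. The second follows from the Cauchy–Schwarz bound
$$\hat m(\rho/2)\le\Big(\hat m(\rho)\int_0^{2\delta}m\Big)^{1/2}+Me^{-\rho\delta}.$$

*Step 1: the ansatz.* Since $m$ is not monotone, there is a nonnegative $\beta\in C_c^\infty(0,\infty)$ with $\int\beta\,dm>0$. Put $b(\tau)=\beta^P(-\tau)$ and $\omega=2\pi/P$. Fix $P$ so large that $b$ vanishes near $0$, that $(m*b)'(0)>0$, and that
$$c_1=\int m(a)(1-\cos\omega a)\,da>0,\qquad c_2=\omega\int m(a)\sin\omega a\,da>0.$$
Choose a smooth $P$-periodic function $\alpha\ge0$, with support near $0$ and disjoint from that of $b$, such that
$$\int_0^P\alpha\,(m*b)'\,d\tau=Pc_2. \tag{22}$$

For functions on $\mathcal M$ define
$$\mathcal Kw=\int m(a)\,w\circ\varphi_{-a}\,da,\qquad\Pi w=\int\pi_\rho(a)\,w\circ\varphi_a\,da,$$
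and let $\mathcal K_0$ be $\mathcal K$ at $\varepsilon=0$. All limits below are taken as $\varepsilon\to0$ and $\rho\to\infty$. The derivatives of $\varphi_a$ up to order three are $O(e^{C\varepsilon|a|})$. So $\mathcal K$ and $\Pi$ are uniformly bounded on $C^1$. For smooth $w$ we have $\mathcal Kw\to\mathcal K_0w$ and $\Pi w\to w$ in $C^2$.

Put $j=(\cos\omega\tau,\sin\omega\tau,z)$, $k^\pm=(1,\pm\cos\omega\tau,\pm\sin\omega\tau)$ and $z_0=1$. For unknown functions $\sigma\in C^1(\mathcal M;\mathbb R^{d+2})$ and $s\in C^1(\mathcal M;\mathbb R^{d+1})$, define maps into $\mathbb R^{4d+6}$ by
$$\mathbf u=\big(j+\sigma,\ b,\ (z_ik^+)_{i=0}^d\big),\qquad\mathbf q=\big(j,\ -\alpha,\ (s_ik^-)_{i=0}^d\big),$$
and set $\mathbf y=\mathcal K\mathbf u$ and $\mathbf p=\Pi\mathbf q$.

*Step 2: the forms $\mathbf q\cdot d\mathbf y$ and $\mathbf p\cdot d\mathbf u$ can be made exact.* By (22), the form
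$$\vartheta=j\cdot d\mathcal K_0j-\alpha\,d(m*b)=\big(c_2-\alpha(m*b)'\big)d\tau+\tfrac M2\,d|z|^2$$
is exact. Define
$$e_1=j\cdot d(\mathcal K-\mathcal K_0)j,\qquad e_2=(\Pi j-j)\cdot dj-(\Pi\alpha-\alpha)\,db,$$
$$\mathcal Ss=\sum_is_i\,k^-\cdot d\mathcal K(z_ik^+),\qquad\mathcal Ts=\sum_i\Pi(s_ik^-)\cdot d(z_ik^+).$$
Both $e_1$ and $e_2$ tend to zero in $C^1$. Suppose that
$$\mathcal Ss=\mathcal K\sigma\cdot dj-e_1,\qquad\sigma\cdot d\Pi j=\mathcal Ts+e_2. \tag{23}$$
Since $\alpha\,db=0$, we then have
$$\mathbf q\cdot d\mathbf y=\vartheta+d(j\cdot\mathcal K\sigma),\qquad\mathbf p\cdot d\mathbf u=d\big(\tfrac12|j|^2+\sigma\cdot\Pi j\big).$$

It remains to solve (23). The forms $k^-\cdot d\mathcal K(z_ik^+)$ converge in $C^1$ to $c_1dz_i-c_2z_i\,d\tau$, and these span every cotangent space. The components of $d\Pi j$ converge in $C^1$ to those of $dj$, which also span. So the left sides of (23) have pointwise linear right inverses that are uniformly bounded on $C^1$. Moreover
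$$\mathcal Ts=\sum_i\int\pi_\rho(a)\,(s_i\circ\varphi_a)\big[(1-\cos\omega a)\,dz_i-\omega z_i\sin(\omega a)\,d\tau\big]\,da.$$
By (21), the operator norm of $\mathcal T$ on $C^1$ tends to zero. Substitute the first equation of (23) into the second. A Neumann series gives a solution, with $s,\sigma\to0$ in $C^1$.

*Step 3: cost and revenue.* Write $\mathbf p\cdot d\mathbf u=d\mathsf G$ and $\mathbf q\cdot d\mathbf y=d\mathsf F$. Along a shortest geodesic from $\xi$ to $\xi'$,
$$\mathsf G(\xi')-\mathsf G(\xi)-\mathbf p(\xi)\cdot(\mathbf u(\xi')-\mathbf u(\xi))=\int(\mathbf p-\mathbf p(\xi))\cdot d\mathbf u.$$
We have $\mathbf p\to(j,-\alpha,0)$ and $\sigma\to0$ in $C^1$. So the right side equals
$$\tfrac12|j(\xi')-j(\xi)|^2+\alpha(\xi)b(\xi')+o(1)\operatorname{dist}(\xi,\xi')^2,$$
uniformly in $\xi,\xi'$. It is therefore at least $c|\mathbf u(\xi')-\mathbf u(\xi)|^2$, with $c>0$ independent of small $\varepsilon$ and large $\rho$. It follows that the strongly convex function
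$$g(v)=\max_{\xi\in\mathcal M}\big\{\mathsf G(\xi)+\mathbf p(\xi)\cdot(v-\mathbf u(\xi))+c|v-\mathbf u(\xi)|^2\big\}$$
satisfies $g\circ\mathbf u=\mathsf G$.

The first block of $\mathbf y$ tends in $C^1$ to $\mathcal K_0j$. This is an invertible linear image of $j$, because $M>0$ and $c_2\ne0$. So $\mathbf y$ is uniformly bi-Lipschitz. The same geodesic computation gives
$$|\mathsf F(\xi')-\mathsf F(\xi)-\mathbf q(\xi)\cdot(\mathbf y(\xi')-\mathbf y(\xi))|\le C|\mathbf y(\xi')-\mathbf y(\xi)|^2,$$
and we also have $|\mathbf q(\xi')-\mathbf q(\xi)|\le C|\mathbf y(\xi')-\mathbf y(\xi)|$.

By Whitney's extension theorem (Stein, 1970, Chapter VI), a bounded 1-jet on a closed subset of $\mathbb R^n$ that satisfies these two bounds extends to a $C^{1,1}$ function. The norm of the extension is controlled by the bounds and by $n$. We obtain $f_0\in C^{1,1}$ with $\nabla f_0\circ\mathbf y=\mathbf q$ and $\operatorname{Lip}\nabla f_0\le C$, uniformly in $\varepsilon$ and $\rho$. Put $f=f_0/\hat m(\rho)$, and let $U$ be a box containing $\mathbf u(\mathcal M)$.

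*Step 4: optimality.* Let $v=u^\xi+w$ be a plan with $w=0$ before time $0$. Evaluating $\mathbf p$ and $\mathbf q$ at $\varphi_t\xi$, we have
$$J_0(v)-J_0(u^\xi)\le\int_0^\infty e^{-\rho t}\Big[\frac{\mathbf q\cdot(m*w)+C|m*w|^2}{\hat m(\rho)}-\mathbf p\cdot w-c|w|^2\Big]dt.$$
The linear terms cancel by Fubini's theorem, since $\mathbf p=\Pi\mathbf q$. By Young's inequality the rest is at most
$$\Big(C\frac{\hat m(\rho/2)^2}{\hat m(\rho)}-c\Big)\int_0^\infty e^{-\rho t}|w|^2\,dt.$$
By (21), for large $\rho$ this is negative unless $w=0$. □

### Proof of Proposition 5.4

Here $m(0)=1$, the measure $\nu$ is a probability, and $\dot y=u-\nu*u$. For a plan $u$ put
$$H_u=f(y)-\frac{m*g(u)}{\hat m(\rho)},\qquad\Lambda_u(t)=\int_t^\infty e^{-\rho(s-t)}H_u(s)\,ds.$$
By Fubini's theorem, $\Lambda_u(t)-J_t(u)$ depends only on the history at $t$. So a plan that is optimal at $t$ maximizes $\Lambda_u(t)$.

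Any history can be continued by *replacement*, that is, by solving $u=\nu*u$ after $t$. Iterating this equation expresses each new value as an average of values taken before $t$, so the continuation stays in $U$. Along it $y$ is constant. The function $H_u$ is nondecreasing along it, because $g(u)\le\nu*g(u)$ by Jensen's inequality.

Let $u$ be optimal. Comparison with replacement gives $\dot\Lambda_u=\rho\Lambda_u-H_u\ge0$. Since $\Lambda_u$ is bounded and $\dot\Lambda_u$ is uniformly continuous, $H_u(t)$ tends to a limit $H_\infty$.

Let $v=\lim u(t_k+\cdot)$ be a limit plan. The stocks converge, and by Lemma 3.4 so do the values $J_t$, for every $t$. Hence $g(u(t_k+\cdot))\to g(v)$ weak\*, and $H_v\equiv H_\infty$.

Put $r=\nu*v$, and suppose that $v(t)\ne r(t)$ at a common Lebesgue point $t$. Let $\tilde v$ follow $v$ until $t+h$ and use replacement afterwards. Then $H_{\tilde v}(t+2h)\ge H_\infty$, and
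$$|\tilde v-r|\le\nu((0,h])\operatorname{diam}U\quad\text{on }(t+h,t+2h).$$
On $(t,t+2h)$ substitute for $\tilde v$ its mean with weight $m(t+2h-\cdot)$, and continue by replacement. The stock at $t+2h$ is unchanged, while $H(t+2h)$ increases by
$$\frac h{\hat m(\rho)}\Big[g(v(t))+g(r(t))-2g\Big(\frac{v(t)+r(t)}2\Big)+o(1)\Big]\ge ch,$$
with $c>0$. The new plan thus has $H\ge H_\infty+ch$ after $t+2h$, and $H=H_\infty+o(1)$ on $(t,t+2h)$. For small $h$ this contradicts the optimality of $v$ at $t$. Hence $v=\nu*v$ almost everywhere, and the stock of $v$ is constant. □

## References

Asea, P. K. and Zak, P. J. (1999), Time-to-build and cycles, *Journal of Economic Dynamics and Control* **23**, 1155–1175.

Benhabib, J. and Rustichini, A. (1991), Vintage capital, investment, and growth, *Journal of Economic Theory* **55**, 323–339.

Bittanti, S., Fronza, G. and Guardabassi, G. (1973), Periodic control: a frequency domain approach, *IEEE Transactions on Automatic Control* **18**, 33–38.

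Boldrin, M. and Montrucchio, L. (1986), On the indeterminacy of capital accumulation paths, *Journal of Economic Theory* **40**, 26–39.

Cominetti, R. and Piazza, A. (2009), Asymptotic convergence of optimal policies for resource management with application to harvesting of multiple species forest, *Mathematics of Operations Research* **34**, 576–593.

Fabbri, G. (2006), Viscosity solutions approach to economic models governed by DDEs. Preprint.

Fabbri, G., Faggian, S., Federico, S. and Gozzi, F. (2025), Optimal control in infinite dimensional spaces and economic modeling: state of the art and perspectives. arXiv:2509.19909.

Faggian, S., Gozzi, F. and Kort, P. M. (2019), Optimal investment with vintage capital: equilibrium distributions. arXiv:1905.01222.

Garcia, S. R., Mashreghi, J. and Ross, W. T. (2018), *Finite Blaschke Products and Their Connections*, Springer, Cham.

Hartl, R. F. (1987), A simple proof of the monotonicity of the state trajectories in autonomous control problems, *Journal of Economic Theory* **41**, 211–215.

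Jaakkola, N. and Wagener, F. (2025), Monotone optimal trajectories. Tinbergen Institute Discussion Paper 2025-061/II.

Nishimura, K. and Yano, M. (1995), Nonlinear dynamics and chaos in optimal growth: an example, *Econometrica* **63**, 981–1001.

Rogerson, W. P. (2008), Intertemporal cost allocation and investment decisions, *Journal of Political Economy* **116**, 931–950.

Scheinkman, J. A. (1978), Stability of separable Hamiltonians and investment theory, *Review of Economic Studies* **45**, 559–570.

Sorger, G. (1990), On the optimality of given feedback controls, *Journal of Optimization Theory and Applications* **65**, 321–329.

Stein, E. M. (1970), *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, Princeton.

Tao, T. (2017), On the universality of potential well dynamics, *Dynamics of Partial Differential Equations* **14**, 219–238.

Winkler, R. (2011), A note on the optimal control of stocks accumulating with a delay, *Macroeconomic Dynamics* **15**, 565–578.
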